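# Limits to the frequentist validity of Bayesian tolerance intervals near a vanishing variance component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and van der Vaart proved that the shortest Bayesian tolerance interval for a normal future variable attains its nominal frequentist confidence asymptotically, at parameters where a Bernstein–von Mises theorem holds. We show that in some linear mixed models no fixed prior of full support makes this uniform. For every $\varepsilon>0$ we give a replicated random slope design and two future variables such that, under every such prior, the worst-case confidence over the two variables and a compact parameter set has lower limit at most $\varepsilon$. For general replicated designs we study priors that factorize locally into a continuous positive density and a general measure for one variance component. Near a zero of this component the confidence is governed by the sign of one asymptotic correlation. Under inverse gamma priors the confidence at such a zero tends to the nominal level in one-way and balanced nested designs, and to zero in some unbalanced nested designs.

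## 1. Introduction

A $(\delta,\alpha)$-tolerance interval should contain a proportion $1-\delta$ of the distribution of a future observation, with probability $1-\alpha$. In the Bayesian version, due to Aitchison [1], the second probability is a posterior probability. In the frequentist version it is a sampling probability, and the bound is required at every value of the parameter. For linear mixed models, frequentist constructions are given in [8, 14] and Bayesian ones in [3, 16].

Chen and van der Vaart [3] studied the shortest Bayesian interval for a normal future variable. Their method is attractive for unbalanced designs, because a single sample from the posterior yields the interval for any future variable. They proved that its frequentist confidence tends to $1-\alpha$ wherever the posterior satisfies a Bernstein–von Mises theorem [3, Corollary 5.1]. This statement is pointwise, and it leaves open what happens when a variance component is zero or small. Such values are of practical concern, for instance in pharmaceutical stability studies [6]. We ask whether a good choice of prior extends the result to them.

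The closest earlier work is by Bochkina and Green [2], who derived the limiting posterior at a boundary point for prior densities that behave like a power. The corresponding likelihood theory is in [13]. Gelman [5] discussed the drawbacks of inverse gamma priors for small variances. Leeb and Pötscher [9] explained why inference after consistent model selection is not uniformly valid, and we meet the same effect for priors with an atom at zero.

There are also positive results. Marchand and Strawderman [10] bounded from below the coverage of certain credible intervals for a lower-bounded parameter. Müller and Norets [11] gave conditions for the existence of a prior that turns a credible set into a confidence set; that prior may depend on the sample size and on the quantity of interest. Frequentist procedures that remain uniformly valid near the boundary are developed in [4, 7, 15].

In this paper we consider $n$ replicates of a fixed design, near a parameter at which exactly one variance component vanishes. Our main result, Theorem 5.1, is a lower bound on the error probability that applies to every fixed prior with this parameter in its support. The prior may be improper, singular, or dependent between coordinates. In suitable designs, the worst-case confidence over two future variables has lower limit at most $\varepsilon$, even when only interior parameters are counted. The proof turns a guarantee of confidence $\varepsilon$ into two incompatible inequalities between prior masses at different scales.

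The designs needed for small $\varepsilon$ are extreme. Theorem 5.2 therefore treats all replicated designs, for a narrower class of priors that includes both types used in [3]. It identifies designs in which the boundary is harmless. It also shows that validity can be lost by adding one nested factor to groups of sizes 2, 3 and 4, the sizes used in the simulations of [3]. Our results are asymptotic, and do not cover priors that change with $n$.

## 2. Definitions and setup

### 2.1 Model and intervals

The data $X_n=(Y_1,\dots,Y_n)$ are independent copies of a vector in $\mathbb R^m$,
$$Y_i\sim N(U\beta,C_\psi),\qquad C_\psi=\sum_{j=0}^q\psi_jK_j,\qquad K_0=I.$$
The matrix $U$ has full column rank, $q\ge1$, and the $K_j$ are nonnegative definite and linearly independent. The parameter $\theta=(\beta,\psi)$ ranges over the set $\Theta\subset\mathbb R^p$ on which $\psi_0>0$ and $\psi_1,\dots,\psi_q\ge0$.

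A *target* is a future variable, independent of the data given $\theta$, with law $Q_\theta=N(\nu_\theta,\tau_\theta^2)$, where
$$\nu_\theta=u^T\beta,\qquad \tau_\theta^2=\sum_{j=0}^qc_j\psi_j,\qquad c_0=1,\quad c_j\ge0.$$

A *prior* is a nonzero Borel measure $\Pi$ on $\Theta$, not depending on $n$, under which the likelihood of at least one data set is integrable. This includes all probability measures. Every prior is finite on compact sets.

Fix $\delta,\alpha\in(0,1)$. An interval *succeeds at* $\theta$ if its $Q_\theta$-probability is at least $1-\delta$. As in [3], let $[A_n-B_n,A_n+B_n]$ have minimal length subject to
$$\Pi\bigl(\vartheta:Q_\vartheta[A_n-B_n,A_n+B_n]\ge1-\delta\mid X_n\bigr)\ge1-\alpha.$$
Ties may be broken in any measurable way, and the interval is arbitrary if the posterior is improper. Its *confidence* $\gamma_n(\theta)$ is the $P_\theta$-probability that it succeeds at $\theta$. We write $\xi_a$ for the upper $a$-quantile of the standard normal distribution, and $\xi=\xi_{\delta/2}$.

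### 2.2 Coordinates at a boundary point

Write $\theta=(\eta,t)$, where $t=\psi_q$. By a *boundary point* we mean a point $\theta_0=(\eta_0,0)$ whose other variance components are positive. The likelihood is smooth in a full neighbourhood of $\theta_0$ in $\mathbb R^p$, and the Fisher information of $Y_1$ is nonsingular there.

Choose affine coordinates $\theta=(\lambda,h)\in\mathbb R^{p-1}\times\mathbb R$ in which $\theta_0=0$, the information at $\theta_0$ is the identity, and $h=t/v$ for a constant $v>0$. Norms of parameters refer to these coordinates. Near $\theta_0$ the parameter set is $\{h\ge0\}$. Since $c_0=1$, there are $s>0$, a unit vector $e$ and $\kappa\in\mathbb R$ such that
$$\tau_\theta^2=\tau_{\theta_0}^2+s\,(e^T\lambda+\kappa h).\tag{2.1}$$
We call $\kappa$ the *inclination* of the target at $\theta_0$. The number $\kappa/\sqrt{1+\kappa^2}$ is the asymptotic correlation between efficient unconstrained estimators of $\tau^2$ and $t$.

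## 3. The shortest interval

Let $g(\mu,\tau)$ solve $\Phi((\mu+g)/\tau)-\Phi((\mu-g)/\tau)=1-\delta$. Then $[A-B,A+B]$ succeeds at $\theta$ exactly when $B\ge g(A-\nu_\theta,\tau_\theta)$.

**Lemma 3.1.** *There are positive constants $b_1,b_2$, depending only on $\delta$, such that*
$$\tau^2+b_1\mu^2\le g(\mu,\tau)^2/\xi^2\le\tau^2+b_2\mu^2.$$

*Proof.* By symmetry and homogeneity it suffices to bound $(g(x,1)^2/\xi^2-1)/x^2$ for $x>0$. This function is continuous and positive. It tends to $1$ as $x\to0$, because $g(x,1)=\xi(1+x^2/2+O(x^4))$. It tends to $\xi^{-2}$ as $x\to\infty$. ∎

The boundary causes no difficulty for a frequentist construction. As in [7, 15], maximize the likelihood without the sign constraints, over $\{C_\psi>0\}$. The estimator is locally a smooth function of the first two sample moments, so it is asymptotically normal along every sequence $\theta_n\to\theta_0$. Let $\hat s/\sqrt n$ be the estimated standard error of $\hat\tau^2$. By Lemma 3.1, the interval
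$$\hat\nu\pm\xi\bigl(\hat\tau^2+\xi_\alpha\hat s/\sqrt n\bigr)^{1/2}$$
has confidence tending to $1-\alpha$ along every such sequence.

For the Bayesian interval, minimality gives a necessary condition for success that requires no knowledge of the centre $A_n$.

**Lemma 3.2.** *If the posterior is proper and the shortest interval succeeds at $\theta$, then $\Pi(S_\theta\mid X_n)\ge\alpha$, where*
$$S_\theta=\{\vartheta:\tau_\vartheta^2+b_2(\nu_\vartheta-\nu_\theta)^2\ge\tau_\theta^2\}.$$

*Proof.* Success implies $B_n\ge\xi\tau_\theta$. For $B<\xi\tau_\theta$, the interval $[\nu_\theta-B,\nu_\theta+B]$ is therefore not a Bayesian tolerance interval, and
$$\Pi\bigl(\vartheta:g(\nu_\theta-\nu_\vartheta,\tau_\vartheta)\le B\mid X_n\bigr)<1-\alpha.$$
Let $B\uparrow\xi\tau_\theta$. The set on which $g(\nu_\theta-\nu_\vartheta,\tau_\vartheta)\ge\xi\tau_\theta$ has posterior mass at least $\alpha$. It is contained in $S_\theta$ by Lemma 3.1. ∎

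Given a sequence $\theta_n$, define functions of $\vartheta$ by
$$D_n=\sqrt n\,(\tau_\vartheta^2-\tau_{\theta_n}^2),\qquad E_n=\sqrt n\,(\nu_\vartheta-\nu_{\theta_n})^2.$$

**Lemma 3.3.** *Fix a sequence of data sets. Suppose that under the posterior $E_n\to0$ in probability, and that the distribution function of $D_n$ converges to a continuous, strictly increasing distribution function $F$. If $F(0)<1-\alpha$, then every shortest interval succeeds at $\theta_n$ for large $n$. If $F(0)>1-\alpha$, then none does for large $n$.*

*Proof.* Put $f=F^{-1}(1-\alpha)$ and
$$f_n=\sqrt n\,(B_n^2/\xi^2-\tau_{\theta_n}^2),\qquad m_n=\sqrt n\,(A_n-\nu_{\theta_n})^2.$$
Comparison with intervals centred at $\nu_{\theta_n}$ shows that $f_n$ is at most the posterior $(1-\alpha)$-quantile of $D_n+b_2E_n$. Thus $f_n\le f+o(1)$.

Next, $\sqrt n(A_n-\nu_\vartheta)^2\ge m_n/2-E_n$. The lower bound in Lemma 3.1 therefore gives $f_n\ge f+b_1m_n/2-o(1)$. Hence $m_n\to0$ and $f_n\to f$. Finally, the interval succeeds at $\theta_n$ if $f_n\ge b_2m_n$, and fails if $f_n<0$. ∎

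## 4. The inclination in linear mixed models

Let $C$ be the covariance matrix at $\theta_0$, and put $\langle A,B\rangle=\operatorname{tr}(C^{-1}AC^{-1}B)$. The information matrix is block diagonal in $\beta$ and $\psi$, and its $\psi$-block has entries $\langle K_j,K_k\rangle/2$. Let
$$K^\perp=K_q-\sum_{j<q}a_jK_j$$
be the residual of $K_q$ after orthogonal projection on the span of $K_0,\dots,K_{q-1}$. Along the $h$-axis the covariance matrix moves in the direction $K^\perp$. Consequently
$$\operatorname{sign}\kappa=\operatorname{sign}\Bigl(c_q-\sum_{j<q}a_jc_j\Bigr).\tag{4.1}$$

**Lemma 4.1.** *Suppose that for $j<q$ the matrix $K_j$ has unit diagonal and $c_j=1$. If $C^2$ lies in the span of $K_0,\dots,K_{q-1}$, then $\kappa$ has the sign of $c_q-m^{-1}\operatorname{tr}K_q$.*

*Proof.* We have $\operatorname{tr}K^\perp=\langle C^2,K^\perp\rangle=0$, so $\sum_{j<q}a_j=m^{-1}\operatorname{tr}K_q$. Apply (4.1). ∎

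In the first two examples every $K_j$ is the $0$–$1$ matrix that indicates which observations share a level of a factor. The target has new levels of all factors, so that all $c_j=1$.

**Example 4.1** (One-way and balanced nested designs). In the one-way model, $C=\psi_0I$ at a boundary point, whatever the group sizes. In a balanced nested design, the product of two of the $K_j$ is a multiple of the one that belongs to the coarser factor. Lemma 4.1 gives $\kappa=0$ in both cases, whichever factor has the vanishing variance.

**Example 4.2** (Unbalanced nested designs). Let $K_1$ indicate batches and $K_2$ samples within batches, and let the variance $t=\psi_2$ between samples vanish. Put $\rho=\psi_1/(\psi_0+\psi_1)$ and rescale so that $\psi_0+\psi_1=1$.

Give each ordered pair of distinct observations in a batch of size $k$ the weight $w_k=(1+(k-1)\rho)^{-2}$. Let $W_1$ and $\bar k_1$ be the total weight and the weighted mean batch size of these pairs. Define $W_2$ and $\bar k_2$ in the same way from the pairs that also share a sample. Then
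$$\operatorname{sign}\kappa=\operatorname{sign}(\bar k_2-\bar k_1).\tag{4.2}$$

To prove this, put $\tilde K_j=K_j-I$, so that $C=I+\rho\tilde K_1$. Within a batch of size $k$, the off-diagonal entries of $C^{-1}$ equal $-\rho/\{(1-\rho)(1+(k-1)\rho)\}$. Also $C^{-1}\tilde K_1C^{-1}=-\partial C^{-1}/\partial\rho$. It follows that
$$\langle\tilde K_j,C\rangle=-\frac{\rho W_j(1+(\bar k_j-1)\rho)}{1-\rho},\qquad
\langle\tilde K_j,\tilde K_1\rangle=\frac{W_j(1+(\bar k_j-1)\rho^2)}{(1-\rho)^2}.$$
By (4.1), $\kappa$ has the sign of the common diagonal entry of $K^\perp$. If we write $K^\perp=\tilde K_2-aC-a'\tilde K_1$, this entry is $-a$. By Cramer's rule it has the sign of
$$\langle\tilde K_2,\tilde K_1\rangle\langle\tilde K_1,C\rangle-\langle\tilde K_2,C\rangle\langle\tilde K_1,\tilde K_1\rangle
=\frac{\rho^2W_1W_2}{(1-\rho)^2}(\bar k_2-\bar k_1).$$
This proves (4.2).

Consider three batches of sizes 2, 3 and 4, divided into samples of sizes
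$$(1,1),\qquad(3),\qquad(2,2).\tag{4.3}$$
They contain $1,3,6$ unordered pairs, of which $0,3,2$ share a sample. Hence $\kappa$ has the sign of
$$3w_2w_3+4w_2w_4-12w_3w_4=w_2w_3w_4\,(31\rho^2+10\rho-5).$$
It is negative for $\rho<\rho_0=(6\sqrt5-5)/31\approx0.27$ and positive for $\rho>\rho_0$.

The inclination can also be arbitrarily negative. Take $N$ batches that each consist of one sample measured $k\ge2$ times, and one batch of $N^2$ samples measured once. The eigenspaces of $C_\psi$ are free of $\psi$. The eigenvalues
$$\mu_1=\psi_0,\qquad\mu_2=\psi_0+k(\psi_1+t),\qquad\mu_3=\psi_0+t$$
have multiplicities $N(k-1)$, $N$ and $N^2-1$. The one remaining eigenvalue contributes bounded information as $N\to\infty$. So $N$ times the inverse information for $(\mu_1,\mu_2,\mu_3)$ tends to $\operatorname{diag}(2\mu_1^2/(k-1),2\mu_2^2,0)$. Since $t=\mu_3-\mu_1$ and $\tau^2=((k-1)\mu_1+\mu_2)/k$,
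$$\kappa\to-\frac{\sqrt{k-1}\,(1-\rho)}{1+(k-1)\rho}.$$
For $\rho=1/k$ this limit tends to $-\infty$ as $k\to\infty$.

**Example 4.3** (Random intercept and slope). Each batch is measured at nonnegative times $x_1,\dots,x_m$, not all equal, and has an independent random intercept and random slope. This is the stability model considered in [6]. Here $K_1=\mathbf 1\mathbf 1^T$ and $K_2=xx^T$, and the slope variance vanishes.

A measurement on a new batch at time $x_*$ has $c=(1,1,x_*^2)$. By Lemma 4.1, its inclination has the sign of $x_*^2-m^{-1}\sum_kx_k^2$. It is negative at the first time of the study and positive at the last.

**Example 4.4** (Destructive testing). Each unit has its own random slope and is measured once, so that the $k$th observation has mean $\beta_1+\beta_2x_k$. Here $q=1$, $p=4$ and $K_1=\operatorname{diag}(x_k^2)$.

Let $\bar a$ and $\varsigma^2$ be the mean and variance of the numbers $x_k^2$. The information for $(\psi_0+\bar at,t)$ is $m(2\psi_0^2)^{-1}\operatorname{diag}(1,\varsigma^2)$. A new unit at time $x_*$ therefore has $\kappa=(x_*^2-\bar a)/\varsigma$.

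For $x=(0,1,\dots,1,2)$ we find $\bar a=1+2/m$ and $\varsigma^2\le10/m$. At every boundary point, the targets at times 0 and 2 have inclinations
$$\kappa_1\le-\sqrt{m/10},\qquad\kappa_2\ge\sqrt{m/10}.\tag{4.4}$$

Unbounded inclinations also occur within a single design. Take $x=(0,1,2)$, and suppose that the data at times 0 and 2 come from a less precise assay, which adds a variance $\psi_1$. The targets are measured without this extra error. The three observations have variances $\psi_0+\psi_1$, $\psi_0+t$ and $\psi_0+\psi_1+4t$, and $p=5$.

The efficient estimators of $\psi_0+t$ and $t$ are now uncorrelated, with asymptotic variances $2\psi_0^2$ and $(\psi_0+\psi_1)^2/4$. The targets at times 0 and 2 have variances $\psi_0$ and $\psi_0+4t$, whence
$$\kappa_1=-\frac{1+\psi_1/\psi_0}{\sqrt8},\qquad\kappa_2=-3\kappa_1.\tag{4.5}$$

## 5. Frequentist confidence near the boundary

### 5.1 Arbitrary priors

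The idea of the lower bound is as follows. If $\kappa$ is very negative, then a small increase of $h$ lowers $\tau^2$ considerably. By Lemma 3.2, success at $h=0$ then requires substantial posterior mass on values of $h$ much smaller than $n^{-1/2}$. As this must hold for all $n$, the prior mass of $\{h\le x\}$ can decay only slowly as $x\downarrow0$.

If $\kappa$ is very positive, then success at $h=n^{-1/2}$ requires substantial mass on values of $h$ of order $n^{-1/2}$ or larger. This forces decay at a definite polynomial rate. To make both statements for a general prior, we integrate the condition of Lemma 3.2 along the boundary.

**Theorem 5.1.** *For $\alpha,\varepsilon\in(0,1)$ and every dimension $p$ there is a number $\kappa_0=\kappa_0(\alpha,\varepsilon,p)$ with the following property. Suppose that two targets have inclinations $\kappa_1\le-\kappa_0$ and $\kappa_2\ge\kappa_0$ at a boundary point $\theta_0$. Then for every $\delta$, every prior whose support contains $\theta_0$, and every neighbourhood $\mathcal N$ of $\theta_0$, the confidences of the two intervals satisfy*
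$$\liminf_{n\to\infty}\ \inf_{\theta\in\mathcal N:\,t>0}\ \min\{\gamma_{n,1}(\theta),\gamma_{n,2}(\theta)\}\le\varepsilon.\tag{5.1}$$

*Proof.* Let $\kappa_0=\sqrt{32J}$, for an integer $J\ge8$ to be chosen. Suppose that (5.1) is false. Then both confidences exceed $\varepsilon$ at all $\theta\in\mathcal N$ with $t>0$, for all large $n$.

*Step 1: an inequality for the prior.* Write $\ell_n$ for the log likelihood, $\bar T_n=n^{-1}\sum_i(Y_i,Y_iY_i^T)$ and $T_0=\mathrm E_{\theta_0}\bar T_n$. Let $\mathcal B=\{\vartheta\in\Theta:|\vartheta|\le R\}$. Choose $R$ so small that Lemma 5.1 below applies, that $\mathcal B$ is a half-ball contained in $\mathcal N$, and that for both targets
$$b_2(\nu_\vartheta-\nu_\theta)^2\le s|\vartheta-\theta|,\qquad\theta,\vartheta\in\mathcal B.\tag{5.2}$$
Rescale $\Pi$ so that $\Pi(\mathcal B)=1$, and take $c$ and $\mathcal T$ from Lemma 5.1.

Choose $0<R_1\le\min(R,8\sqrt c)$ so small that the following hold for $|\theta|\le R_1$. First, $P_\theta(\bar T_n\in\mathcal T)\to1$ uniformly. Second, $|\ell_n(\theta)-\ell_n(0)|\le cn$ whenever $\bar T_n\in\mathcal T$. Third, the information at $\theta$ has trace at most $3p/2$.

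Put $D^2=3p/\varepsilon$. By Markov's inequality, the event
$$\{\bar T_n\in\mathcal T,\ |\nabla\ell_n(\theta)|\le D\sqrt n\}$$
has $P_\theta$-probability greater than $1-\varepsilon$ for large $n$, uniformly in $|\theta|\le R_1$. On this event, for $\vartheta\in\mathcal B$ and $d=\sqrt n|\vartheta-\theta|$, Taylor's theorem gives
$$-D^2-d^2\le-Dd-\tfrac34d^2\le\ell_n(\vartheta)-\ell_n(\theta)\le Dd-\tfrac38d^2\le2D^2-\tfrac14d^2.$$

If $t>0$, this event intersects the event that the interval for target $i$ succeeds at $\theta$. Apply Lemma 3.2 to a data set in the intersection, and bound the mass outside $\mathcal B$ by Lemma 5.1. We obtain, for $i=1,2$,
$$\int_{\mathcal B}e^{-d^2}\,d\Pi(\vartheta)\le\frac{e^{3D^2}}\alpha\Bigl[\int_{\mathcal B\cap S_{\theta,i}}e^{-d^2/4}\,d\Pi(\vartheta)+e^{-2cn}\Bigr].\tag{5.3}$$
This inequality no longer involves the data. The indicator of $S_{\theta,i}$ is upper semicontinuous in $\theta$, so Fatou's lemma extends (5.3) to $t=0$.

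*Step 2: integration along the boundary.* Write $\theta=(\lambda,h)$ and $\vartheta=(\lambda',h')$, and put $w=\sqrt n|\lambda'-\lambda|$ and $z=\sqrt nh'$. By (2.1) and (5.2),
$$\kappa_i(\sqrt nh-z)\le2d\qquad\text{on }\mathcal B\cap S_{\theta,i}.\tag{5.4}$$
We take $h=0$ for the first target and $h=n^{-1/2}$ for the second. In both cases $d^2\le w^2+z^2+1$. We claim that $e^{-d^2/8}\le k_i(z)$ on $\mathcal B\cap S_{\theta,i}$, where
$$k_1(z)=e^{-Jz^2},\qquad k_2(z)=6\bigl(e^{-z^2/16}-e^{-z^2}\bigr)+2e^{-J/4}e^{-z^2}.$$

For $i=1$, (5.4) gives $d\ge\kappa_0z/2$, which is the claim. For $i=2$ and $z\le1/2$, it gives $d\ge\kappa_0/4$, so that $e^{-d^2/8}\le e^{-J/4}\le k_2(z)$. For $i=2$ and $z>1/2$, use $d^2\ge(z-1)^2\ge z^2/2-1$ and $e^{1/8}<6(1-e^{-15/64})$.

Since $d\ge w$, the integrand on the right of (5.3) is at most $e^{-w^2/8}k_i(z)$. Note that $0\le k_i\le8$. Define
$$L(x,r)=\int_{\mathcal B\cap\{|\lambda'|\le r\}}e^{-xh'^2}\,d\Pi.$$
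This function is nonincreasing in $x$ and nondecreasing in $r$.

Let $r>0$, $\Delta\ge2n^{-1/2}$ and $r+\Delta\le R_1$. Integrate (5.3) over $|\lambda|\le r+n^{-1/2}$ with respect to $n^{(p-1)/2}d\lambda$, and interchange the integrals.

If $|\lambda'|\le r$, the domain of integration contains the ball $\{w\le1\}$. So the left side is at least $L(n,r)$ times a positive constant depending only on $p$. If $|\lambda'|>r+\Delta$, then $w\ge\sqrt n\Delta/2$, so that on the right side $e^{-w^2/8}\le e^{-w^2/16}e^{-n\Delta^2/64}$. The integral of $e^{-2cn}$ is at most $e^{-cn}\le e^{-n\Delta^2/64}$ for large $n$. Therefore
$$L(n,r)\le M\Bigl[\int_{\mathcal B\cap\{|\lambda'|\le r+\Delta\}}k_i(\sqrt nh')\,d\Pi+e^{-n\Delta^2/64}\Bigr]\tag{5.5}$$
for all $n\ge n_1$, where $n_1$ is free of $r$ and $\Delta$. The constant $M\ge1$ depends only on $(\alpha,\varepsilon,p)$. In particular it does not depend on $J$.

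For $i=1$, (5.5) reads
$$L(n,r)\le M\bigl[L(Jn,r+\Delta)+e^{-n\Delta^2/64}\bigr].\tag{5.6}$$
For $i=2$, suppose that $2Me^{-J/4}\le1/2$. The coefficient of $L(n,r+\Delta)$ on the right of (5.5) is then at most $-(6M-1/2)$. Using $L(n,r+\Delta)\ge L(n,r)$, we get
$$L(n,r)\le\zeta L(n/16,r+\Delta)+e^{-n\Delta^2/64},\qquad\zeta=\frac{12M}{12M+1}<1.\tag{5.7}$$

*Step 3: the second target forces fast decay.* Put $u_j=L(16^j,R_1/2+2^{-j})$. For large $j$, (5.7) with $\Delta=2^{-j}$ gives
$$u_j\le\zeta u_{j-1}+\exp(-4^j/64).$$
Since $\sum_j\zeta^{-j}\exp(-4^j/64)<\infty$, we have $u_j=O(\zeta^j)$. By monotonicity,
$$L(x,R_1/2)=O(x^{-a})\quad\text{as }x\to\infty,\qquad a=\log_{16}(1/\zeta)>0.\tag{5.8}$$

*Step 4: the first target forces slow decay.* Let $\Delta_0=R_1/6$. For a large integer $N_0$, put
$$N_j=J^jN_0,\qquad\Delta_j=2^{-j}\Delta_0,\qquad r_j=\Delta_0+\sum_{0\le i<j}\Delta_i\le R_1/2,\qquad v_j=L(N_j,r_j).$$
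Because $J\ge8$, we have $N_j\Delta_j^2\ge(j+1)N_0\Delta_0^2$. With $\chi=\exp(-N_0\Delta_0^2/64)$, (5.6) gives $v_j\le M(v_{j+1}+\chi^{j+1})$. If $M\chi\le1/2$, iteration yields
$$v_0\le M^jv_j+2M\chi.$$

On the other hand,
$$v_0\ge\Pi(|\vartheta|\le\Delta_0/16)\,\chi^{1/4},$$
and the first factor is positive because $\theta_0$ is in the support. We can thus fix $N_0$ so large that $v_0\ge4M\chi$. Then
$$L(J^jN_0,R_1/2)\ge v_j\ge\tfrac12v_0M^{-j},\qquad j\ge0.$$

Together with (5.8) this implies $J^a\le M$. We reach a contradiction by choosing $J\ge8$ with $2Me^{-J/4}\le1/2$ and $J^a>M$. This choice depends only on $(\alpha,\varepsilon,p)$. ∎

Combining the theorem with (4.4) and (4.5) gives the following.

**Corollary 5.1.** *Fix $\alpha,\varepsilon\in(0,1)$, and consider the targets at times 0 and 2 in Example 4.4. In the first design with $m$ sufficiently large, (5.1) holds at every boundary point, for every $\delta$ and every prior of full support. In the second design the same is true at every boundary point with $\psi_1/\psi_0$ sufficiently large.*

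The condition on the support cannot be omitted. A point mass at a very large error variance produces intervals that always succeed near $\theta_0$. The value of $\kappa_0$ given by the proof is extremely large, and we have not tried to reduce it.

### 5.2 Priors that factorize

We now allow any inclination. Say that a prior *factorizes* at $\theta_0$ if, in a neighbourhood of that point,
$$d\Pi(\eta,t)=\pi(\eta,t)\,d\eta\,dG(t).$$
Here $\pi$ is continuous and positive at $\theta_0$, and $G$ is a locally finite measure on $[0,\infty)$ with $G(x):=G[0,x]>0$ for all $x>0$. We call $G$ *slowly varying* if $G(x/2)/G(x)\to1$ as $x\downarrow0$.

A measure with an atom at zero is slowly varying. An inverse gamma distribution, as in the first prior of [3], satisfies $\log G(x)\sim-b/x$ for some $b>0$, so that $G(x/2)/G(x)\to0$. The parameter-expanded prior of [3] has $G(x)\sim b\sqrt x$.

**Theorem 5.2.** *Suppose that the prior factorizes at a boundary point $\theta_0$, where the target has inclination $\kappa$. Let $\theta_n\in\Theta$ satisfy $\sqrt n\,\theta_n\to(l,z_0)$ in the coordinates $(\lambda,h)$.*

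1. *If $\kappa=0$ and $x^2\log G(x)\to0$ as $x\downarrow0$, then $\gamma_n(\theta_n)\to1-\alpha$.*
2. *If $G$ is slowly varying, then $\gamma_n(\theta_n)\to\Phi(\xi_\alpha-\kappa z_0)$.*
3. *If $\kappa\ge0$ and $G$ is Lebesgue measure, then $\liminf\gamma_n(\theta_n)\ge1-\alpha$.*
4. *If $\kappa<0$ and $G$ is not slowly varying, then $\liminf\gamma_n(\theta_0)<1-\alpha$.*
5. *If $\kappa<0$ and $G(x/2)/G(x)\to0$, then $\gamma_n(\theta_0)\to0$.*
6. *If $\kappa<0$ and $G(x)\sim bx^a$ with $a,b>0$, then $\limsup\gamma_n(\theta_0)$ is bounded by a function of $(\kappa,a,\alpha)$ that tends to zero as $\kappa\to-\infty$.*

For $\kappa<0$, slow variation is thus necessary and sufficient for the lower limit of the confidence to be at least $1-\alpha$ along all these sequences. Parts 2 and 3 show that, in this local sense, either sign alone can be accommodated. The limiting posterior used for part 3 is the truncated normal distribution of [2].

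*Proof.* Under $\theta_n$, the sequence $\sqrt n(\bar T_n-T_0)$ converges in distribution, and its linear function $n^{-1/2}\nabla\ell_n(0)$ converges to $(y,x)\sim N((l,z_0),I)$. The posterior depends on the data only through $\bar T_n$, and Lemmas 3.2 and 3.3 apply to every shortest interval. By the almost sure representation theorem we may therefore argue for a fixed convergent sequence, and then apply Fatou's lemma.

Put $y_1=e^T(y-l)$. This is standard normal and independent of $x$. We use the description of the posterior in Lemma 5.2 below, in terms of $z=\sqrt nh$ and an independent standard normal vector $W$. By (2.1),
$$\frac{D_n}s=y_1+e^TW+\kappa(z-z_0)+o(1)+O\Bigl(\frac{z^2}{\sqrt n}\Bigr),\qquad
E_n=O\Bigl(\frac{1+|W|^2+z^2}{\sqrt n}\Bigr).\tag{5.9}$$
For large $n$, the exponent in (5.11) lies between $-z^2-O(1)$ and $-z^2/4+O(1)$.

*Part 1.* Fix $b>0$ and compare the sets $\{z>bn^{1/4}\}$ and $\{z\le bn^{1/4}/4\}$. Under (5.11), the first has probability at most a constant times
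$$\frac{\exp(-b^2\sqrt n/4)}{\exp(-b^2\sqrt n/16)\,G(vbn^{-1/4}/4)}.$$
This tends to zero by the assumption on $G$. Hence $z^2/\sqrt n\to0$ in posterior probability. Lemma 3.3 applies with $F(0)=\Phi(-y_1)$, which is uniformly distributed.

*Part 2.* Slow variation gives $G(2t)\le2G(t)$ for small $t$. Hence $G_n[0,k]\le2kG_n[0,1]$ for $1\le k\le\sqrt n\epsilon_n+1$ and large $n$. The Gaussian bound on the exponent then shows that the posterior laws of $z$ are tight. Moreover $G_n(b,M]=o(G_n[0,b])$ for fixed $0<b<M$, so $z\to0$ in posterior probability. Lemma 3.3 applies with $F(0)=\Phi(\kappa z_0-y_1)$.

*Part 3.* The posterior law of $z$ converges to $N(x,1)$ conditioned to be positive, which is stochastically larger than $N(x,1)$. Lemma 3.3 applies with
$$F(0)\le\Phi\Bigl(-\frac{y_1+\kappa(x-z_0)}{\sqrt{1+\kappa^2}}\Bigr).$$
The right side is uniformly distributed.

*Parts 4–6.* Take $\theta_n=\theta_0$, so that $S_{\theta_0}=\{D_n+b_2E_n\ge0\}$. Since $z^2/\sqrt n\le\epsilon_nz$, the terms of order $z^2/\sqrt n$ in (5.9) are eventually bounded by $|\kappa|z/2$. Therefore, for every $M>0$,
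$$\Pi(S_{\theta_0}\mid X_n)\le\mathrm E\,\Phi(y_1+\kappa z/2)+o(1)\le\mathrm E\bigl[\Phi(y_1+\kappa z/2)\mid z\le M\bigr]+o(1).$$
The expectations refer to (5.11), and the second inequality holds because the integrand decreases in $z$.

Consider a subsequence along which the normalized restrictions of $G_n$ to $[0,M]$ converge weakly, to $\mu$ say. These measures do not depend on the data. The conditional expectation converges to
$$\Psi_\mu(x,y_1)=\frac{\int\Phi(y_1+\kappa z/2)\,e^{xz-z^2/2}\,d\mu(z)}{\int e^{xz-z^2/2}\,d\mu(z)}.$$
By Lemma 3.2, along this subsequence,
$$\limsup\gamma_n(\theta_0)\le\mathrm P\bigl(\Psi_\mu(x,y_1)\ge\alpha\bigr).\tag{5.10}$$

If $G$ is not slowly varying, then monotonicity of $G$ gives $\liminf G_n[0,1/4]/G_n[0,1]<1$. For $M=1$, some limit $\mu$ is therefore not concentrated at zero. Then $\Psi_\mu<\Phi(y_1)$ everywhere. The open set $\{\Psi_\mu<\alpha\}$ contains the closed half-plane $\{y_1\le-\xi_\alpha\}$, so it has probability strictly greater than $\alpha$. This proves part 4.

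In part 5, every limit $\mu$ is concentrated on $[M/2,M]$. The right side of (5.10) is then at most $\Phi(\xi_\alpha+\kappa M/4)$. Let $M\to\infty$.

In part 6, take $M=1$. The only limit is $d\mu=az^{a-1}dz$, and $\Psi_\mu\to0$ pointwise as $\kappa\to-\infty$. ∎

Part 1 and Example 4.1 show that, for both types of prior in [3], a vanishing variance component is harmless in one-way designs and in balanced nested designs. The other examples behave differently.

**Corollary 5.2.**

1. *In Example 4.3, let the prior factorize at $\theta_0$. Either the interval for the first time point has $\liminf\gamma_n(\theta_0)<1-\alpha$, or the interval for the last has $\inf_{\mathcal N}\gamma_n\to0$ for every neighbourhood $\mathcal N$ of $\theta_0$.*
2. *In the nested design (4.3), let the prior factorize with the same $G$ at all boundary points. Either $\liminf\gamma_n(\theta_0)<1-\alpha$ at every boundary point with $\rho<\rho_0$, or $\inf_{\mathcal N}\gamma_n\to0$ for every neighbourhood $\mathcal N$ of every boundary point with $\rho>\rho_0$.*

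*If $G$ is inverse gamma, then in both cases the first alternative holds with $\gamma_n(\theta_0)\to0$.*

*Proof.* If $G$ is not slowly varying, apply part 4 of Theorem 5.2 where $\kappa<0$. If it is, apply part 2 where $\kappa>0$, and let $z_0\to\infty$. The last assertion is part 5. ∎

The second statement concerns a single target. It covers every prior under which $t$ is independent of $\eta$, provided that $\eta$ has a continuous positive density and zero is in the support of $t$. For the parameter-expanded prior, part 6 and the last design in Example 4.2 show that the upper limit of the confidence can be made arbitrarily small.

It remains to prove the two lemmas used above.

**Lemma 5.1.** *Let $\Pi$ be a prior. For every sufficiently small $R>0$ there are $c>0$ and a bounded neighbourhood $\mathcal T$ of $T_0$ such that, for large $n$ and $\bar T_n\in\mathcal T$, the eigenvalues of $-n^{-1}\nabla^2\ell_n(\vartheta)$ lie in $[3/4,3/2]$ for $|\vartheta|\le R$, and*
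$$\int_{|\vartheta|>R}e^{\ell_n(\vartheta)-\ell_n(0)}\,d\Pi(\vartheta)\le e^{-3cn}.$$

*Proof.* We have $\ell_n(\vartheta)=nH(\vartheta,\bar T_n)$, where
$$H(\vartheta,T)=\omega(\vartheta)\cdot T-\Lambda(\omega(\vartheta)).$$
Here $\omega=(C_\psi^{-1}U\beta,-C_\psi^{-1}/2)$ is the natural parameter of the normal family, and $\Lambda$ is its strictly convex log normalizer. The function $H$ is smooth, and its Hessian in $\vartheta$ at $(0,T_0)$ is $-I$. This gives the first assertion.

The parameter $\vartheta$ is a continuous function of $\omega(\vartheta)$. So for $|\vartheta|>R$, the point $\omega(\vartheta)$ lies outside some small ball around $\omega(0)$. The concave function $\omega\mapsto\omega\cdot T_0-\Lambda(\omega)$ has its unique maximum at $\omega(0)$. For some $c>0$ and all $T$ near $T_0$, the values of $\omega\cdot T-\Lambda(\omega)$ on the surface of the ball are therefore at least $4c$ below the value at the centre. By concavity,
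$$H(\vartheta,T)-H(0,T)\le-4c,\qquad|\vartheta|>R.$$

Let $f(\vartheta)=e^{kH(\vartheta,T')}$ be the likelihood of a data set of size $k$ for which $\int f\,d\Pi<\infty$. Then $e^{\ell_n(\vartheta)}=f(\vartheta)e^{(n-k)H(\vartheta,\tilde T_n)}$, where $\tilde T_n=(n\bar T_n-kT')/(n-k)=\bar T_n+O(1/n)$. If $\mathcal T$ is small enough, the integral in the lemma is at most $e^{-4c(n-k)}\int f\,d\Pi/f(0)$ for large $n$. This gives the second assertion. ∎

**Lemma 5.2.** *Let the prior factorize at $\theta_0$, and let $G_n$ be the image of $G$ under $t\mapsto\sqrt n\,t/v$. Fix data such that $\sqrt n(\bar T_n-T_0)$ converges and $n^{-1/2}\nabla\ell_n(0)\to(y,x)$. There are $\epsilon_n\to0$ with $\sqrt n\epsilon_n\to\infty$ such that, up to $o(1)$ in total variation, the posterior has the following form. The law of $z=\sqrt nh$ is proportional to*
$$\exp\{xz-z^2/2+o(1+z^2)\}\,dG_n(z),\qquad0\le z\le\sqrt n\epsilon_n,\tag{5.11}$$
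*and*
$$\sqrt n\lambda=y+W+o(1)+O(z^2/\sqrt n),$$
*with $W\sim N(0,I)$ independent of $z$. The remainders are functions of $z$, and the bounds on them are uniform.*

*Proof.* For $R$ and $c$ as in Lemma 5.1, we have $\ell_n(\vartheta)-\ell_n(0)\ge-cn$ on a fixed neighbourhood of $\theta_0$, which has positive prior mass. Hence $\Pi(|\vartheta|>R\mid X_n)\to0$ for every small $R$. If $\epsilon_n\to0$ slowly enough, we may therefore restrict the posterior to $\{|\lambda|\le\epsilon_n,\ 0\le h\le\epsilon_n\}$.

On this set $\pi=\pi(\theta_0)(1+o(1))$ and $n^{-1}\nabla^2\ell_n(\vartheta)=-I+O(|\vartheta|+n^{-1/2})$. Consequently
$$n^{-1}\nabla_\lambda\ell_n(\lambda,h)=\frac{y+o(1)}{\sqrt n}-\lambda+O(|\lambda|^2+h^2+n^{-1}).$$
By strong concavity, $\lambda\mapsto\ell_n(\lambda,h)$ has a maximizer $\hat\lambda(h)=O(n^{-1/2}+h^2)=o(\epsilon_n)$. Substituting it in the display gives
$$\sqrt n\hat\lambda(h)=y+o(1)+O(z^2/\sqrt n).$$
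Taylor expansions around $\hat\lambda(h)$ and around $0$ now give, uniformly,
$$\ell_n(\lambda,h)=\ell_n(\hat\lambda(h),h)-\tfrac n2|\lambda-\hat\lambda(h)|^2(1+o(1)),$$
$$\ell_n(\hat\lambda(h),h)-\ell_n(0)=\tfrac12|y|^2+xz-\tfrac12z^2+o(1+z^2).$$
By the first expansion, the conditional law of $\sqrt n(\lambda-\hat\lambda(h))$ converges to $N(0,I)$ in total variation, and its normalizing constant converges, both uniformly in $h$. Integrating out $\lambda$ and using the second expansion yields (5.11). ∎
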